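\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Order}{Order}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\begin{document}
\title{A Necessary and Sufficient Condition for the Geiringer-like Theorem to Hold in Regular Populations Without Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Geiringer-like theorem for Monte-Carlo tree search says that repeated recombination of rollouts at similar states produces the schema frequencies of a Markov chain. Unless the population is homologous, the theorem first replaces each rollout by $m$ copies and lets $m\to\infty$. We determine when its formula holds for the sample that was actually simulated. Schemata are read at resolution $q$: each state is inspected with probability $q$. We assume that the chain fitted to the sample has horizon $O(1/q)$ in both time directions and repeats each observed transition $O(1)$ times on average, and that no region with a single entering transition contains a cycle. The formula is then asymptotically correct, uniformly over schemata of each fixed height, if and only if $q^2\sum_\lambda \lambda/(1-\lambda)^2=o(b)$. Here $\lambda$ runs over the eigenvalues of the chain and $b$ is the number of rollouts. The set cover and the number and sizes of the similarity classes are unrestricted, and every transition may have been observed just once.
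\end{abstract}

\section{Introduction}
Monte-Carlo tree search evaluates an action by averaging over simulated plays, called rollouts. Mitavskiy, Rowe and Cannings \cite{MRC} proposed to get more out of a sample by exchanging the ends of rollouts that pass through similar states. In the spirit of Geiringer's theorem \cite{Gei}, they described the long-run outcome by a product formula, which is the law of the Markov chain fitted to the sample. Mitavskiy and He \cite{MH} extended the formula to similarity given by an arbitrary set cover. It is exact for homologous populations, where similar states always occur at the same height. For other populations it is proved only after \emph{inflation}: every rollout is copied $m$ times and $m\to\infty$. The limiting frequencies without inflation are left as an open question in \cite{MH}. This gap matters because inflation makes every observed transition abundant, whereas the method is meant for state spaces so large that most transitions are scarce.

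The current paper gives an asymptotic criterion for the formula to hold without inflation. To accommodate long rollouts we inspect each state with probability $q$; the schemata of \cite{MH} correspond to $q=1$. For a population of $b$ rollouts whose similarity classes have empirical transition matrix $Q$, put
\[
\kappa=\frac{q^2}{b}\sum_{t\ge1}t\,\tr Q^t .
\]
We consider \emph{regular} populations, meaning that the fitted chain has horizon $O(1/q)$ forwards and backwards and repeats each observed transition $O(1)$ times on average. We also exclude cycles inside regions with a single entering transition, since crossover cannot act there. Under these assumptions the error of the formula tends to zero at every fixed schema height if and only if $\kappa\to0$ (theorem~\ref{main}). Homologous populations have $\kappa=0$, and inflation divides $\kappa$ by $m$, so both cases of the known theorem follow. The criterion also covers populations that are full of short cycles and in which no transition is seen twice.

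\section{Mathematical Framework and Notation}
\subsection{Set Covers, Rollouts and Recombination Operators}
We recall the setting of \cite{MH}.

\begin{defn}
A \emph{rollout} is a sequence $(\alpha,s_1,\dots,s_l,f)$ consisting of an action, $l\ge1$ states and a terminal label. A \emph{population} $P$ is a sequence of $b$ rollouts in which all states and all terminal labels are distinct. Let $S$ be its set of states and $\mathcal C$ a set cover of $S$. Two states are \emph{similar} if some member of $\mathcal C$ contains both. The blocks of the transitive closure of similarity are the \emph{classes}. For classes $u,v$, let $\Order(u\downarrow v)$ be the number of times a state of $v$ directly follows a state of $u$, and put $Q(u,v)=\Order(u\downarrow v)/|u|$.
\end{defn}

A \emph{single swap} exchanges the positions of two similar states. A \emph{one-point crossover} takes two similar states in different rollouts and exchanges the suffixes that begin with them. Let $[P]$ be the set of populations reachable from $P$ by these operators. Suppose that at each step we apply an independent random composition of operators, drawn from a fixed law that gives positive probability to the identity and to each single operator. The resulting Markov chain on $[P]$ is irreducible and aperiodic, and its stationary distribution is uniform \cite[theorem 3.1]{MH}. Limiting frequencies of occurrence are therefore averages over $[P]$.

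\subsection{The Network of a Population}
\begin{defn}
A \emph{network} has finitely many vertices and arcs. Each arc has a tail vertex, unless it is \emph{initial}, and a head vertex, unless it is \emph{terminal}. Loops and parallel arcs are allowed, and $|\In(v)|=|\Out(v)|=d_v$ at each vertex. A \emph{wiring} is a choice of bijections $\In(v)\to\Out(v)$. It splits the arcs into cycles and into trails from initial to terminal arcs, which we again call rollouts. A \emph{configuration} is a wiring without cycles.
\end{defn}

All our networks have at least one configuration. We write $Z$ for the number of configurations and $\PP$ for the uniform law on them. The event $x\to y$ means that the arc $y$ equals $x$ or comes later on the same rollout. The network of a population has the classes as vertices and one arc for each pair of consecutive entries of a rollout. Thus $d_v=|v|$, and there are $b$ initial and $b$ terminal arcs.

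The \emph{chain} of a network moves on the arcs and stops at a terminal arc. Its transition probabilities are $M(x,y)=1/d_v$ for $x\in\In(v)$ and $y\in\Out(v)$. Let
\[
G=\sum_{t\ge0}M^t,\qquad G^+=G-I .
\]
The next lemma is a form of the classical count of Eulerian trails \cite{AEB,Whi}.

\begin{lem}\label{count}
Let $Z\nu(x,y)$ be the number of wirings that have exactly one cycle, with $x$ and $y$ on that cycle. Then
\[
G(x,y)=\PP(x\to y)+\nu(x,y).
\]
\end{lem}
\begin{proof}
Let $M_\sigma$ be the successor matrix of a uniformly random wiring $\sigma$. Each minor of $M_\sigma$ is either identically zero or a signed product of minors of the independent permutation matrices at the vertices. A minor of order $j$ of a uniform $d\times d$ permutation matrix has mean $1/d$ if $j=1$ and mean $0$ if $j\ge2$. These are the minors of the constant matrix with entries $1/d$. Hence every minor of $I-M_\sigma$ has as its mean the corresponding minor of $I-M$.

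Now $\det(I-M_\sigma)$ is the indicator that $\sigma$ has no cycle. The $(x,y)$ entry of the adjugate of $I-M_\sigma$ is $\one\{x\to y\}$ if there is no cycle, $\one\{x,y\in\gamma\}$ if there is exactly one cycle $\gamma$, and $0$ otherwise. Cramer's rule finishes the proof.
\end{proof}

In particular $G(x,y)=\PP(x\to y)$ when $x$ is initial or $y$ is terminal. Also
\begin{equation}\label{basic}
\sum_{s\text{ initial}}G(s,y)=1,\qquad \nu(x,y)\le\min\{G(x,y),G^+(y,x)\}.
\end{equation}

\begin{defn}
Let $0<q\le1$ and $R\ge1$. The pair $(P,q)$ is \emph{$R$-regular} if every arc $x$ satisfies
\[
G(x,x)\le R,\qquad \sum_yG(x,y)\le R/q,\qquad \sum_yG(y,x)\le R/q .
\]
Its \emph{loop index} is
\[
\kappa(P,q)=\frac{q^2}{b}\sum_{t\ge1}t\,\tr Q^t
=\frac{q^2}{b}\sum_{\lambda}\frac{\lambda}{(1-\lambda)^2}
=\frac{q^2}{b}\sum_{x,y}G(x,y)G^+(y,x),
\]
where $\lambda$ runs over the eigenvalues of $Q$ with multiplicity.
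\end{defn}

The three expressions agree because $\tr Q^t=\tr M^t$ for $t\ge1$. By \eqref{basic}, an $R$-regular pair with $N$ arcs satisfies
\begin{equation}\label{size}
N\le Rb/q,\qquad \sum_{x,y}G(x,y)\le R^2b/q^2 .
\end{equation}

\section{A Geiringer-like Theorem Without Inflation}
\subsection{The Main Idea}
A recombined rollout draws its transitions without replacement, subject to the rule that the population uses them all. The BEST theorem \cite{AEB} and Whittle's formula \cite{Whi} express the probability of any one rollout through determinants, but do not say when sums of these probabilities approach the product formula. The de Finetti theorems for Markov chains \cite{DF,Zam} compare such laws with Markov chains, and, like inflation, they rely on transitions that recur many times. Algorithms for sampling the underlying Eulerian trails appear in \cite{KMUW,Ana}. Gr\"unew\"alder and Obermayer \cite{GO} studied the average over all samples with given transition counts as an optimal unbiased value estimator.

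When transitions are scarce, a recombined rollout and the chain may disagree within a few steps, so a step-by-step coupling is not available. We show instead that the past of a rollout has little effect on the conditional expectation of its future rewards. The argument has three parts.
\begin{enumerate}
\item Revealing the past of an arc $x$ backwards changes $G$ by rank-one martingale increments. This disturbs the value at an arc $y$ with probability $O(G^+(y,x))$.
\item If $\kappa$ is small, the future of $x$ spends little time on disturbed arcs. Here we use the last-exit bijection behind the BEST theorem, whose link with loop erasure is developed by Hu, Lyons and Tang \cite{HLT}, and Fomin's switching of paths along a loop erasure \cite{Fom}.
\item The arc $x$ itself may well be disturbed. We recover its value by applying the first two parts both to the value function and to a smoothed version of its square.
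\end{enumerate}

\subsection{Identifying the Stationary Distribution}
Let $\Omega(P)$ be the set of populations on the same states and terminal labels that agree with $P$ in the following data: the action and first class of each rollout, the class preceding each terminal label, and all the numbers $\Order(u\downarrow v)$. Clearly $[P]\subseteq\Omega(P)$. To sample uniformly from $\Omega(P)$, choose a uniform configuration and then distribute the states of each class uniformly over the visits to that class. Indeed, each population arises from $\prod_{u,v}\Order(u\downarrow v)!$ configurations.

\begin{defn}
A set of classes is \emph{private} if exactly one arc enters it, initial arcs included. A \emph{private cycle} is a directed cycle of the network inside a private set.
\end{defn}

For instance, there is no private cycle if every class with more than one state meets at least two rollouts.

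\begin{prop}\label{connected}
If $P$ has no private cycle, then $[P]=\Omega(P)$.
\end{prop}
\begin{proof}
Single swaps generate all permutations of each class, so any two visits to a class can be given similar states. It remains to connect any two configurations by crossovers. A crossover now means exchanging the successors of two arcs that have a common head and lie on different rollouts.

Consider a wiring with exactly one cycle $\gamma$. Splicing $\gamma$ into a rollout at a common vertex gives a configuration, which we call an \emph{insertion}. We claim that all insertions are connected by crossovers. Two insertions into different rollouts $U'U''$ and $V'V''$ are joined by
\[
(U'\gamma_1\gamma_2U'',\,V'V'')\ \mapsto\ (U'\gamma_1V'',\,V'\gamma_2U'')\ \mapsto\ (U'U'',\,V'\gamma_2\gamma_1V''),
\]
where $\gamma=\gamma_1\gamma_2$. This proves the claim if $\gamma$ meets two rollouts.

Suppose that $\gamma$ meets only the rollout $U$. Let $I_0$ be the shortest interval of $U$ containing all its visits to $\gamma$. Let $I_{j+1}$ be the shortest interval containing all its visits to vertices of $I_j$. Some $I_j$ meets another rollout, since otherwise the vertices of $\gamma$ and of these intervals form a private set. Take the least such $j$ and cross over at a meeting point in $I_j$. This point is off $\gamma$, so the crossover can be applied to every insertion and commutes with inserting. If $j=0$, it puts the two ends of $I_0$ on different rollouts. If $j>0$, it keeps $I_{j-1}$ intact and separates it from an end of $I_j$, which lowers the least index. Repeating this makes $\gamma$ meet two rollouts, and the claim follows.

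Finally let $\sigma\ne\sigma'$ be configurations. Choose an arc whose successors differ and give it its $\sigma'$-successor by one exchange. Either this is a crossover or it cuts off a cycle $\gamma$. In the second case some arc of $\gamma$ has its $\sigma'$-successor outside $\gamma$. Correcting that arc gives an insertion, which is connected to $\sigma$ by the claim. In both cases the agreement with $\sigma'$ has increased.
\end{proof}

\subsection{Schemata at a Given Resolution}
\begin{defn}
A \emph{schema of height $k$} is a sequence $h=(A_0,A_1,\dots,A_k,B)$. Here $A_0$ is a set of actions, $A_1,\dots,A_k$ are arbitrary subsets of $S$, and $B$ is a set of terminal labels or the symbol $\#$. Mark each state position of a rollout independently with probability $q$. The rollout \emph{fits} $h$ if its action is in $A_0$ and its first $k$ marked states exist and lie in $A_1,\dots,A_k$ respectively. If $B\neq\#$, it must also have no further marked state and end with a label in $B$.
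\end{defn}

Let $\Phi_q(P,h)$ be the expected fraction of rollouts that fit $h$ in a uniform member of $\Omega(P)$. When $P$ has no private cycle, this is the limiting frequency of occurrence of $h$ under recombination.

A \emph{Markov rollout} follows the chain from a uniformly chosen initial arc. At every visit to a class it draws an independent uniform state of that class. Let $\Gamma_q(P,h)$ be the probability that it fits $h$. For $k\ge1$,
\begin{equation}\label{formula}
\Gamma_q(P,h)=q^k\,a^{\mathsf T}\,UD_1\,(QUD_2)\cdots(QUD_k)\,\mathrm{LF},
\qquad U=(I-(1-q)Q)^{-1}.
\end{equation}
Here $a(v)$ is the fraction of rollouts that begin with an action of $A_0$ followed by a state of $v$. The matrix $D_i$ is diagonal with entries $|A_i\cap v|/|v|$. The last factor is $\mathrm{LF}=\one$ if $B=\#$. Otherwise $\mathrm{LF}=Ut_B$, where $t_B(v)$ is the fraction of the states of $v$ that are followed by a label in $B$. For $q=1$ and $A_1,\dots,A_k\in\mathcal C$, this is the product formula of \cite[theorem 3.4]{MH}.

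\subsection{The Statement of the Theorem}
Let $\Err_k(P,q)$ be the maximum of $|\Phi_q(P,h)-\Gamma_q(P,h)|$ over all schemata of height at most $k$.

\begin{thm}[The Geiringer-like Theorem Without Inflation]\label{main}
Fix $R$ and let $(P_n,q_n)$ be any sequence of $R$-regular pairs, with arbitrary set covers. Then
\[
\Err_k(P_n,q_n)\to0\ \text{ for every }k
\qquad\Longleftrightarrow\qquad
\kappa(P_n,q_n)\to0 .
\]
If the $P_n$ have no private cycles, this characterizes when the limiting frequencies under recombination are asymptotically given by the Geiringer formula.
\end{thm}

\begin{ex}
A homologous population has a nilpotent $Q$, so $\kappa=0$. The theorem, applied to a constant sequence, shows that the formula is exact. Inflating any population by a factor $m\ge2$ preserves $Q$ and regularity, leaves no private set and multiplies $b$ by $m$. Hence it divides $\kappa$ by $m$. These two observations recover the theorem of \cite{MH}.
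\end{ex}

For long rollouts it is enough to have many rollouts per slow mode of the chain, however many classes there are.

\begin{cor}\label{modes}
Suppose that $(P,q)$ is $R$-regular and that at most $m$ eigenvalues of $Q$ satisfy $|1-\lambda|<\delta$. Then $\kappa\le R^2m/b+Rq/\delta^2$. For fixed $R$, every $\Err_k$ therefore tends to zero if $m=o(b)$ and $q=o(\delta^2)$.
\end{cor}
\begin{proof}
Every eigenvalue has $|\lambda|\le1$ and $|1-\lambda|^{-1}\le\|G\|_\infty\le R/q$. There are at most $Rb/q$ eigenvalues by \eqref{size}.
\end{proof}

\begin{ex}
Let the classes be the $n$ vertices of a bridgeless regular expander of fixed degree. Suppose that each edge is traversed once in each direction, and that the rollouts begin at $b$ distinct vertices and end at the same set of vertices. Let $b\to\infty$ with $b\le n/\log n$, and put $q=b/n$. The standard resistance and hitting time bounds for expanders give regularity. By the min-max principle only one eigenvalue approaches $1$. So the formula holds asymptotically, although the classes have bounded size and no transition occurs twice.
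\end{ex}

\begin{ex}
Take $m$ classes. Let each be occupied by two rollouts that have $H\ge2$ states and never leave it, and put $q=1/H$. This pair is $2$-regular, has no private cycle and has $\kappa=(1-1/H)/2$. The formula fails even as the number of rollouts and the size of every class tend to infinity.
\end{ex}

\begin{rem}
For a reward $r:S\to[0,1]$, the discounted return $q\sum_{t\ge1}(1-q)^{t-1}r(s_t)$ is a mixture of fitting probabilities of schemata of height one. So, under the hypotheses of the theorem with $\kappa\to0$, an action that starts a fixed positive fraction of the rollouts receives asymptotically the same discounted value from recombination as from the fitted chain.
\end{rem}

\subsection{Deriving the Sufficiency Part of Theorem~\ref{main}}
Throughout this subsection $\kappa\to0$, and we suppress the index $n$. The letter $C$ denotes constants that depend only on $R$.

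Call an arc \emph{interior} if it is neither initial nor terminal. The \emph{past} of $x$ is the part of its rollout up to $x$. Let $\mathcal N^x$ be the network obtained by deleting the arcs that precede $x$ on its rollout and making $x$ initial. Let $G^x$ be its matrix $G$. Given the past, the configuration of $\mathcal N^x$ is uniform, so lemma~\ref{count} gives
\[
p^x(y):=\PP(x\to y\mid\text{past of }x)=G^x(x,y).
\]
For a set $D$ of arcs, write $p^x(D)=\sum_{y\in D}p^x(y)$. For random variables $\xi_x$, write
\[
\langle\xi_x\rangle=\frac qb\sum_{x\text{ interior}}\EE\,\xi_x .
\]
This is integration against a measure of total mass at most $R$.

A function $f$ on the arcs is \emph{$\Lambda$-smooth} if $|f|\le\Lambda$ everywhere and $|f-Mf|\le\Lambda q$ on non-terminal arcs. Its \emph{reward} is $g=f-Mf$, so that $f=Gg$. Put
\[
V_x(f)=\sum_yp^x(y)g(y).
\]
Thus $f(x)$ is the expected future reward of the chain, and $V_x(f)$ is that of a recombined rollout given its whole past. They coincide when $x$ is initial or terminal. Most of the work goes into the following approximate Markov property.

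\begin{thm}\label{markov}
Along any sequence of $R$-regular pairs with $\kappa\to0$, and for any choice of $1$-smooth functions $f$, we have $\langle|V_x(f)-f(x)|\rangle\to0$.
\end{thm}

One observation will be used twice. In any network, if $F=Gw$ with $w\ge0$, then
\begin{equation}\label{half}
\sum_{y:\,F(y)\ge F(z)/2}G(z,y)w(y)\ \ge\ F(z)/2 .
\end{equation}
Indeed, from its first visit to $\{F<F(z)/2\}$ onwards, the chain collects at most $F(z)/2$ in expectation.

\subsubsection{Revealing a Rollout Backwards}
Fix a terminal arc $t$ of a network and reveal its rollout backwards, one arc at a time. Split off each revealed transition as a new vertex of degree one. The conditional law is then uniform on the configurations of a network with the same arcs. Let $G_s$ be its matrix $G$ after $s$ steps. By lemma~\ref{count}, $\pi_s(y)=G_s(y,t)$ is the conditional probability that $y\to t$, so it is a martingale in $[0,1]$. Write $\Delta\pi_s=\pi_{s+1}-\pi_s$.

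Let $a$ be the earliest revealed arc and $v$ its tail, of current degree $d$. Let
\[
r_s(y)=d^{-1}\sum_{e\in\Out(v)}G_s(e,y)
\]
be the expected number of visits to $y$ by the chain started at $v$.

\begin{lem}\label{rankone}
There is a vector $\xi$, depending on the outcome of the next step, such that
\[
\Delta\pi_s=(1-r_s(t))\,\xi,\qquad G_{s+1}(\cdot,y)-G_s(\cdot,y)=-r_s(y)\,\xi
\]
for every arc $y$ that is not on the trail revealed in the first $s$ steps.
\end{lem}
\begin{proof}
If $d=1$, nothing changes. Otherwise, revealing that $e$ precedes $a$ adds to $M_s$ the matrix
\[
\tfrac d{d-1}\,\big(\one_e-\tfrac1d\one_{\In(v)}\big)\big(\one_a-\tfrac1d\one_{\Out(v)}\big)^{\mathsf T}.
\]
So $G_{s+1}-G_s=G_{s+1}(M_{s+1}-M_s)G_s$ is a column vector times the row vector $G_s(a,\cdot)-r_s$. Finally, $G_s(a,\cdot)$ is the indicator of the revealed trail.
\end{proof}

\begin{lem}\label{variance}
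In any network, let $J$ be the number of rollouts joining a given set of initial arcs to a given set of terminal arcs. Then $\operatorname{Var}J\le\EE J$.
\end{lem}
\begin{proof}
Write $J=\sum_tJ_t$, with one indicator for each of the given terminal arcs, and reveal their rollouts in turn. The values $r_s(t')$ over all terminal arcs $t'\ne t$ sum to $1-r_s(t)$. By lemma~\ref{rankone}, while the rollout of $t$ is being revealed, each increment of the conditional mean of $J$ equals that of $J_t$ times a number in $[0,1]$. Hence $\operatorname{Var}J\le\sum_t\operatorname{Var}J_t\le\EE J$.
\end{proof}

\begin{lem}[Stability]\label{stability}
Let $x$ be interior, let $f$ be $\Lambda$-smooth with reward $g$, and let $0<\epsilon\le1/40$. There are a random variable $W\ge1$ and sets $D\subseteq D_\epsilon$ of non-terminal arcs, all determined by the past of $x$, such that
\[
\EE W\le C,\qquad \PP(y\in D_\epsilon)\le C\epsilon^{-2}G^+(y,x)\quad\text{for all }y .
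\]
Moreover, the function $\tilde f=G^x(g\one_{D^c})$ on the arcs of $\mathcal N^x$ satisfies
\[
|\tilde f|\le C\Lambda W\ \text{ everywhere},\qquad |\tilde f-f|\le C\Lambda W\epsilon\ \text{ outside }D_\epsilon .
\]
\end{lem}
\begin{proof}
Cut $x$ into a terminal arc $t$ with the same tail and an initial arc with the same head. The initial arc keeps the name $x$. By lemma~\ref{count} the cut network has $ZG(x,x)\le RZ$ configurations. The original configurations are those in which $x$ is not joined to $t$. It therefore suffices to prove the two probabilistic bounds in the cut network.

Reveal the rollout of $t$ backwards. For an original configuration, what remains at the end is $\mathcal N^x$. Put $g(t)=0$. For $y\ne t$ we have
\begin{equation}\label{start}
\pi_0(y)=G^+(y,x)/G(x,x),\qquad G_0g(y)=f(y)-f(x)\pi_0(y).
\end{equation}
Let $w$ equal $q$ on non-terminal arcs, $1$ on the original terminal arcs and $0$ on $t$. Then $|g|\le\Lambda w$ and $G_0w\le R+1$. A star will denote the maximum absolute value over time.

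Call $y$ \emph{active} at time $s$ if $\pi_j(y)\le1/40$ for all $j\le s$. Let $E_s$ be the set of active arcs and $s(y)$ the first time at which $y$ is inactive. Let $D$ be the set of arcs other than $t$ that are inactive at the end.

From an active arc the chain avoids $t$ with probability at least $1/2$. So the chain started at $v$ visits $E_s$ with probability at most $2(1-r_s(t))$. Put $\gamma_s=r_s/(1-r_s(t))$ on $E_s$, with $0/0=0$. For $y\in E_s$, lemma~\ref{rankone} and the strong Markov property give
\begin{gather}
G_{s+1}(\cdot,y)-G_s(\cdot,y)=-\gamma_s(y)\Delta\pi_s,\qquad 0\le\gamma_s(y)\le2G_s(y,y),\label{step}\\
\sum_{y\in E_s}\gamma_s(y)w(y)\le2\max G_s(w\one_{E_s}).\label{coefficient}
\end{gather}

\emph{Step 1: diagonal entries.} Let $\bar G(y)$ be the maximum of $G_s(y,y)$ over $s\le s(y)$. While $y$ is active, \eqref{step} multiplies $G_s(y,y)$ by $1-c\Delta$, where $\Delta=\Delta\pi_s(y)$ and $c\in[0,2]$ is known at time $s$. Let $\psi(p)=p/(p+1/40)$. For $0\le p\le1/40$ and $0\le p+\Delta\le1$,
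\[
\psi(p+\Delta)=\psi(p)+\psi'(p)\Delta-\frac{\Delta^2/40}{(p+1/40)^2(p+\Delta+1/40)}
\le\psi(p)+\psi'(p)\Delta-5\Delta^2 .
\]
Since $\psi$ is increasing and at most $1$, it follows that
\[
(1-c\Delta)^2\psi(p+\Delta)\le\psi(p)+\big(\psi'(p)-2c\psi(p)\big)\Delta-\Delta^2 .
\]
Multiply by $G_s(y,y)^2$, take expectations and sum over $s$. This gives
\[
\EE\sum_{s<s(y)}G_s(y,y)^2\,\Delta\pi_s(y)^2\le R^2\psi(\pi_0(y))\le C\pi_0(y).
\]
By \eqref{step} and Doob's inequality, $\EE(\bar G(y)-G_0(y,y))^2\le C\pi_0(y)$.

\emph{Step 2: a martingale decomposition.} Put
\[
\Theta_s=\max\Big\{1,\ \max_{j\le s}\max G_j(w\one_{E_j})\Big\},\qquad
\mu_s=\sum_{y\in E_s}\gamma_s(y)g(y),\qquad
Y^g_s=\sum_{j<s}\frac{\mu_j}{\Lambda\Theta_j}\Delta\pi_j .
\]
Define $Y^w$ in the same way, with $w$ and $1$ in place of $g$ and $\Lambda$. By \eqref{coefficient} the coefficients of these martingales lie in $[-2,2]$. Hence
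\begin{equation}\label{doob}
\EE\,Y^{g*}(z)^2\le16\pi_0(z),\qquad \EE\,Y^{w*}(z)^2\le16\pi_0(z),\qquad \PP(\pi^*(z)>\epsilon)\le\pi_0(z)/\epsilon .
\end{equation}
Summing \eqref{step} gives
\begin{equation}\label{decomposition}
G_s(g\one_{E_s})(z)=G_0g(z)-\sum_{j<s}\mu_j\Delta\pi_j(z)-\sum_{y\notin E_s}G_{s(y)}(z,y)g(y).
\end{equation}
Since $\Theta_j$ is non-decreasing, summation by parts bounds the middle term in absolute value by $2\Lambda\Theta_sY^{g*}(z)$. Define
\[
W=1+q\sum_{y\ne t}\bar G(y)\,\one\{y\in D\text{ or }Y^{w*}(y)\ge1/8\},\qquad
D_\epsilon=\{y\neq t:\pi^*(y)>\epsilon\text{ or }Y^{g*}(y)>\epsilon\}.
\]
The bound on $\PP(y\in D_\epsilon)$ follows from \eqref{start} and \eqref{doob}. Step 1, \eqref{doob} and the Cauchy--Schwarz inequality give $\EE W\le1+Cq\sum_{y\ne t}\pi_0(y)\le C$. The original terminal arcs have $\pi_s=0$ throughout, so they are not in $D_\epsilon$.

\emph{Step 3: the final value $\Theta$ of $\Theta_s$ is at most $CW$.} We may assume that $\Theta>4(R+1)$. Choose $s$ such that $F=G_s(w\one_{E_s})$ attains the value $\Theta$. By \eqref{decomposition} applied to $w$, we have $F\le R+1+2\Theta Y^{w*}$. So every $y$ with $F(y)\ge\Theta/2$ has $Y^{w*}(y)\ge1/8$ and is non-terminal. Since $G_s(z,y)\le G_s(y,y)$, inequality \eqref{half} gives $\Theta/2\le W$.

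It follows that $|\tilde f|\le\Lambda\Theta\le C\Lambda W$. For $y\in D$ and $s=s(y)$ we have
\[
\pi_s(z)\ge\frac{G_s(z,y)}{G_s(y,y)}\,\pi_s(y),\qquad\text{so}\qquad G_s(z,y)\le40\,\bar G(y)\,\pi^*(z).
\]
The last term of \eqref{decomposition} is thus at most $40\Lambda W\pi^*(z)$ in absolute value. Together with \eqref{start}, this gives $|\tilde f-f|\le C\Lambda W\epsilon$ outside $D_\epsilon$.
\end{proof}

\subsubsection{The Future Spends Little Time on Disturbed Arcs}
Let $\mathbf P$ be the sum of the laws of the chain started at the $b$ initial arcs. By \eqref{basic}, the number of visits to any arc has $\mathbf P$-integral one. The time reversal of $\mathbf P$ is the corresponding measure for $M^{\mathsf T}$.

The \emph{capacity} $\capa(A)$ of a set of arcs or vertices is the $\mathbf P$-measure of the trajectories that visit $A$. A single arc $y$ has capacity $1/G(y,y)\ge1/R$. For a set of arcs $A$, let $e_A(y)$ be the probability that the chain started at $y$ never returns to $A$. Decomposing by the last visit gives $\capa(A)=\sum_{y\in A}e_A(y)$, and $\sum_{y\in A}G(z,y)e_A(y)=1$ for $z\in A$. Summing over $z\in A$ yields
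\begin{equation}\label{volume}
|A|\le(R/q)\capa(A).
\end{equation}
Let $B_L(x)$ consist of $x$ and all arcs $y$ such that some directed path from the head of $x$ to the tail of $y$ has a vertex set of capacity at most $L$.

\begin{lem}\label{ball}
For $L\ge1$ we have $|B_L(x)|\le C_L/q$, where $C_L$ depends only on $L$ and $R$.
\end{lem}
\begin{proof}
Put $c=1/(4RL)$ and $A_0=\{x\}$. Let $A_{j+1}\supseteq A_j$ be the set of arcs from which the chain or its reversal visits $A_j$ with probability at least $c$. The strong Markov property gives $\capa(A_{j+1})\le(2/c)\capa(A_j)$.

Take a path as in the definition of $B_L(x)$, together with the arcs $x$ and $y$. If $z,z'$ are consecutive arcs of it meeting at $v$, then $G^+(z,z')=1/\capa(v)\ge1/L$. So the reversed chain goes from $z'$ to $z$ with probability at least $1/(RL)$. Consequently the first arc $y_j$ of the path outside $A_j$, if it exists, lies in $A_{j+1}$.

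For $j\ge1$, the trajectories that visit $y_j$ but not $A_{j-1}$ have measure at least $(1-2c)/R\ge1/(2R)$. For even $j\ge2$ these sets of trajectories are disjoint, and they all visit the vertex set of the path. Hence $y_j$ does not exist for $j=2\lfloor2RL\rfloor+2$. For this $j$ we have $B_L(x)\subseteq A_j$, and \eqref{volume} applies.
\end{proof}

\begin{lem}\label{contacts}
If $L$ is a positive integer and $y\notin B_{2L}(x)$, then
\[
\EE\big(p^x(y)-1/L\big)_+\le\frac{2G(x,y)}L,\qquad \nu(x,y)\le\frac{2G(x,y)+G(y,x)}L .
\]
\end{lem}
\begin{proof}
Consider the $ZG(x,y)$ wirings counted in lemma~\ref{count}. Each contains a trail $X$ from $x$ to $y$. Its \emph{loop erasure} $\eta$ is the simple path from the head of $x$ to the tail of $y$ obtained by following the last exits of $X$. Let $K$ be the number of rollouts that do not contain $x$ and visit a vertex of $\eta$.

\emph{Step 1: at most a fraction $2/L$ of these wirings have $K<L$.} Fix $\eta$ and let $A$ be its vertex set, so that $\capa(A)>2L$. We claim that each choice of bijections outside $A$, with no cycle avoiding $A$, extends in exactly $\prod_{v\in A}(d_v-1)!$ ways to one of our wirings with loop erasure $\eta$.

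Traverse, in a fixed order, the $b+1$ trails that start at the initial arcs and at $y$, stopping each at a terminal arc or at $x$. Then traverse $X$. List the exits from each vertex of $A$ in order of use. The last exit is the next arc of $\eta$, or $y$ at the final vertex.

Conversely, take any lists with these last entries and follow them. The first $b+1$ trails never continue along $x$, so they cannot exhaust the list at the first vertex of $\eta$. By induction along $\eta$, they use none of the last entries. They therefore end at the $b$ terminal arcs and at $x$, and the trail from $x$ must end at $y$. By induction backwards along $\eta$, that trail exhausts every list. This proves the claim.

Given $\eta$, the wiring outside $A$ is thus a uniform configuration of the network obtained by removing the vertices of $A$, their incoming arcs becoming terminal and their outgoing arcs initial. Let $J$ be the number of original terminal arcs joined to the new initial arcs. Then $J\le K+1$. By lemma~\ref{count} and decomposition by the last visit, $J$ has mean $\capa(A)$. Lemma~\ref{variance} and Chebyshev's inequality show that $J\le L$ has conditional probability at most $4/\capa(A)\le2/L$.

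\emph{Step 2: switching.} Take one of our wirings and one of the $K$ rollouts, say $U$. Let $v$ be the first vertex along $\eta$ that $U$ visits. Split $U$ at its first visit to $v$. Split $X$ where it enters $v$ by the arc of $\eta$, or by $x$ if $v$ is the first vertex. Exchange the two continuations. This is Fomin's switching \cite[proof of theorem 6.1]{Fom}.

We obtain a configuration with a trail $X'$ from $x$ to a terminal arc and a trail $U'$ from an initial arc to $y$. Neither continuation visits a vertex of $\eta$ that precedes $v$. So the loop erasure of $X'$ agrees with $\eta$ up to $v$, and $v$ is its first vertex visited by $U'$. The same rule applied to $(X',U')$ undoes the exchange, so the map is injective in each of the two cases below.

If the wiring was a configuration, the past of $x$ is preserved. Hence $\EE[K\one\{x\to y\}\mid\text{past of }x]\le1$, and
\[
p^x(y)\le1/L+\PP(x\to y,\ K<L\mid\text{past of }x).
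\]
If the wiring had a cycle, then $y\to x$ in the image. So at most $ZG(y,x)/L$ wirings with a cycle have $K\ge L$. Step 1 now gives both inequalities.
\end{proof}

\begin{lem}\label{small}
We have $(q^2/b)\sum_{x,y}\nu(x,y)\to0$. Suppose also that the sets $D^x$ are determined by the past of $x$ and satisfy $\PP(y\in D^x)\le cG^+(y,x)$ for a fixed $c$. Then $\langle q\,p^x(D^x)\rangle\to0$.
\end{lem}
\begin{proof}
Put $e(x,y)=\EE[p^x(y)\one\{y\in D^x\}]$. For $y\notin B_{2L}(x)$, lemma~\ref{contacts} gives
\[
e(x,y)\le\big(cG(y,x)+2G(x,y)\big)/L .
\]
For every $y$ we have
\[
e(x,y)\le\min\{G(x,y),\,cG^+(y,x)\}\le\big(c\,G(x,y)G^+(y,x)\big)^{1/2}.
\]
Use the second bound inside $B_{2L}(x)$. By \eqref{size}, lemma~\ref{ball} and the Cauchy--Schwarz inequality,
\[
\frac{q^2}b\sum_{x,y}e(x,y)\le\frac{(c+2)R^2}L+\big(cRC_{2L}\,\kappa\big)^{1/2}.
\]
Let $\kappa\to0$ and then $L\to\infty$. By \eqref{basic} and lemma~\ref{contacts}, $\nu$ satisfies the same two bounds with $c=1$.
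\end{proof}

\subsubsection{Proof of Theorem~\ref{markov}}
\emph{Step 1: uniform integrability.} Let $w$ equal $q$ on non-terminal arcs and $1$ on terminal arcs. Apply lemma~\ref{stability} to the $(R+1)$-smooth function $f_1=Gw$.

Suppose that $\tilde f_1(x)>2(R+1)+CW\epsilon$, with $C$ large enough. Then every $y$ with $\tilde f_1(y)\ge\tilde f_1(x)/2$ lies in $D_\epsilon$. So \eqref{half} gives $\tilde f_1(x)\le2q\,p^x(D_\epsilon)$. In all cases, therefore,
\[
V_x(f_1)=\tilde f_1(x)+q\,p^x(D)\le2(R+1)+CW\epsilon+3q\,p^x(D_\epsilon).
\]
Since $\epsilon$ is arbitrary, lemma~\ref{small} yields
\begin{equation}\label{ui}
\big\langle\big(V_x(f_1)-2(R+1)\big)_+\big\rangle\to0 .
\end{equation}

\emph{Step 2: moving a short way from $x$.} Fix $0<\beta\le1$. Let $\zeta$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $\beta/q$. Run the chain of $\mathcal N^x$ from $x$ until time $\zeta$, or until it reaches a terminal arc if that happens earlier. Let $T^x$ be the law of its final position. Then $T^x(y)\le(q/\beta)p^x(y)$ for non-terminal $y$.

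Let $f$ be $\Lambda$-smooth, with $\Lambda$ fixed. The expected reward collected before stopping is at most $\Lambda\beta$ in absolute value, so $|\tilde f(x)-T^x\tilde f|\le\Lambda\beta$. Also $|V_x(f)-\tilde f(x)|\le\Lambda q\,p^x(D)$. Lemma~\ref{stability} now gives
\[
|V_x(f)-T^xf|\le\Lambda\beta+C\Lambda W\big(\epsilon+\beta^{-1}q\,p^x(D_\epsilon)\big).
\]
By lemma~\ref{small}, the excess of the left side over $\Lambda\beta$ tends to zero in measure. The left side is at most $\Lambda(V_x(f_1)+1)$, so \eqref{ui} implies
\begin{equation}\label{landing}
\limsup\big\langle|V_x(f)-T^xf|\big\rangle\le R\Lambda\beta .
\end{equation}
By lemma~\ref{count}, $|f(x)-\EE V_x(f)|\le\Lambda q\sum_y\nu(x,y)$. Using lemma~\ref{small} once more, we obtain
\begin{equation}\label{mean}
\limsup\big\langle|\EE\,T^xf-f(x)|\big\rangle\le R\Lambda\beta .
\end{equation}

\emph{Step 3: the variance.} Let $f$ be $1$-smooth and fix $0<\delta\le1$. Run the \emph{original} chain from $x$ for a geometric time of mean $\delta/q$, again stopping at a terminal arc. Let $f_2(x)$ be the mean of $f^2$ at its final position. With $z=\delta/(\delta+q)$, we have $f_2=(1-z)f^2+zMf_2$ on non-terminal arcs. Hence $f_2$ is $\delta^{-1}$-smooth.

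The mean of $f$ at the final position is within $\delta$ of $f(x)$, so Jensen's inequality gives $f_2\ge f^2-2\delta$. The column sums of $M^j$ are at most one and there are $b$ terminal arcs, so
\[
\sum_xf_2(x)\le\sum_xf(x)^2+b\sum_{j\ge0}z^{j+1}=\sum_xf(x)^2+b\delta/q .
\]
These two bounds and \eqref{size} give $\langle|f_2(x)-f(x)^2|\rangle\le C\delta$.

By Jensen's inequality again, $(T^xf)^2\le T^xf_2+2\delta$. Therefore
\[
\EE\big(T^xf-f(x)\big)^2\le|\EE\,T^xf_2-f_2(x)|+|f_2(x)-f(x)^2|+2\delta+2|\EE\,T^xf-f(x)| .
\]
Take $\beta=\delta^2$ and apply \eqref{mean} to $f_2$ and to $f$. We get $\limsup\langle(T^xf-f(x))^2\rangle\le C\delta$. With \eqref{landing}, this gives $\limsup\langle|V_x(f)-f(x)|\rangle\le C\sqrt\delta$. Finally let $\delta\to0$. \qed

\subsubsection{From the Markov Property to Schemata}
In $\Omega(P)$ the states of a class are assigned to its visits without replacement. Draw the marked states of a rollout independently instead. The total variation error is at most the sum of $1/d_v$ over the pairs of its marked visits to a common class $v$. The entry $G^+(e,e')$ depends on $e'$ only through its tail. So the expected error, averaged over rollouts, is at most
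\[
\frac{q^2}b\sum_v\frac1{d_v}\sum_{e,e'\in\Out(v)}G^+(e,e')=\frac{q^2}b\tr G^+\le\kappa .
\]

With independent states, a schema of height $k$ is tested by a counter $j\in\{0,\dots,k\}$. A visit to $v$ updates the counter by a substochastic matrix $L_v$, the missing mass representing failure. Its non-zero entries are
\[
L_v(j,j)=1-q,\qquad L_v(j,j+1)=q\,|A_{j+1}\cap v|/|v|\quad(j<k),
\]
except that $L_v(k,k)=1$ if $B=\#$. Let $F_j(x)$ be the probability of success for the chain started at $x$ with counter $j$. If $x$ has head $v$, then
\[
F_j(x)=\sum_iL_v(j,i)\,MF_i(x).
\]
In particular each $F_j$ is $1$-smooth.

Let $X_0,\dots,X_l$ be the arcs of the recombined rollout from a fixed initial arc. Let $\omega_t(j)$ be the probability, given these arcs, that the counter equals $j$ on the arc $X_t$. The vector $\omega_{t+1}$ is determined by $X_0,\dots,X_t$, and $|\omega_{t+1}(j)-\omega_t(j)|\le q$. Put $e_t(j)=V_{X_t}(F_j)-F_j(X_t)$, so that $e_0=e_l=0$. For $t<l$ the tower property gives
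\[
\EE\big[F_j(X_{t+1})+e_{t+1}(j)\mid X_0,\dots,X_t\big]=MF_j(X_t)+e_t(j).
\]
Also $\sum_j\omega_{t+1}(j)MF_j(X_t)=\sum_j\omega_t(j)F_j(X_t)$. Telescoping and summing by parts,
\[
\EE\sum_j\omega_l(j)F_j(X_l)-F_0(X_0)=\EE\sum_{0<t<l}\sum_j\big(\omega_{t+1}(j)-\omega_t(j)\big)e_t(j).
\]
The left side is the difference between the two fitting probabilities. Sum over the initial arcs with action in $A_0$ and divide by $b$. Since each arc lies on exactly one rollout,
\[
|\Phi_q(P,h)-\Gamma_q(P,h)|\le\kappa+\sum_{j=0}^k\big\langle|V_x(F_j)-F_j(x)|\big\rangle .
\]
Choosing a worst schema for each $n$ and applying theorem~\ref{markov} shows that $\Err_k\to0$. \qed

\subsection{Deriving the Necessity Part of Theorem~\ref{main}}
Suppose that $(P,q)$ is $R$-regular and $\kappa\ge\kappa_0>0$. We show that $\Err_K\ge c$, where $K$ and $c>0$ depend only on $R$ and $\kappa_0$. All constants below may depend on these two numbers. The point is that the chain can go round a long loop many times, whereas a population contains each state once.

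\emph{Step 1: finding long loops.} Consider the states of a Markov rollout, and let $\mathbf P$ now denote $b$ times their law. Let $H^+(x,y)$ be the expected number of later visits to the state $y$ from the state $x$, and put $H=I+H^+$. If $x\in u$ and $y\in v$, then $H^+(x,y)$ is the average of $G^+(e,e')$ over $e\in\Out(u)$, for any $e'\in\Out(v)$. So the entries of $H$ are at most $R$, and its row and column sums are at most $R/q$. Also
\[
\sum_{x,y}H^+(x,y)H(y,x)=\kappa b/q^2 .
\]

Put $a=\kappa_0/(4R^2)$ and
\[
S_x=\{y\in S:H^+(x,y)\ge a,\ H(y,x)\ge a\}.
\]
Each $S_x$ has at most $R/(aq)$ elements, and each state lies in at most $R/(aq)$ of these sets. By \eqref{size}, pairs with $y\notin S_x$ contribute at most $2aR^2b/q^2$ to the sum above. Hence $\sum_x|S_x|\ge\kappa_0b/(2R^2q^2)$. So there are $c_0>0$ and a set $\mathcal X$ of at least $c_0b/q$ states such that $|S_x|\ge c_0/q$ for $x\in\mathcal X$.

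Start the chain at $x\in\mathcal X$. The number of later marked visits to $S_x$ has mean at least $ac_0$. Given that there is one such visit, the mean is at most $R+1$. So such a visit occurs with probability at least $ac_0/(R+1)$. From there the chain reaches $x$ with probability at least $a/R$. The trajectories that visit $x$ have measure $1/H(x,x)\ge1/R$. Thus there is $c_1>0$ such that, for every $k$,
\begin{equation}\label{tail}
\mathbf P(\text{at least $k$ marked visits to }S_x)\ge c_1^k/R .
\end{equation}

\emph{Step 2: one test set.} Select each $x\in\mathcal X$ independently with probability $\epsilon q$, and let $A$ be the union of the selected sets $S_x$. Let $\mathcal E$ be the property of having at least $k$ marked visits to $A$.

For a marked trajectory, let $r$ be the number of $x\in\mathcal X$ for which the event in \eqref{tail} holds. One of these is selected with probability at least $\epsilon qr-(\epsilon qr)^2$. Moreover, $qr$ is at most $R/a$ times the number of marks, and the square of that number has $\mathbf P$-integral at most $Cb$ by \eqref{size}. Averaging over the selection,
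\[
\EE\,\mathbf P(\mathcal E)\ge\epsilon q|\mathcal X|\,c_1^k/R-C\epsilon^2b .
\]

A recombined rollout with property $\mathcal E$ has either $k$ distinct marked states in one selected set, or two distinct marked states in two different selected sets. A given pair of states lies in two different selected sets with probability at most $(\epsilon R/a)^2$. The expected number of marked pairs on a common rollout is at most $R^2b$, by lemma~\ref{count} and \eqref{size}. So the expected number of recombined rollouts with property $\mathcal E$ is at most
\[
\epsilon q|\mathcal X|\,\frac{(R/a)^k}{k!}+C\epsilon^2b .
\]
Choose $k$ such that $(R/a)^k/k!\le c_1^k/(2R)$, and then choose $\epsilon$ small. For some set $A$, the probability of $\mathcal E$ for a Markov rollout exceeds its recombined frequency by a constant $c_2>0$.

\emph{Step 3: one schema.} A Markov rollout has more than $K$ marks with probability at most $R/K$. Take $K=\lceil2R/c_2\rceil$. Consider the event that the $k$-th marked visit to $A$ is among the first $K$ marks. Its Markov probability still exceeds its recombined frequency by at least $c_2/2$. This event is a disjoint union of at most $2^K$ schemata of height at most $K$, built from $A$ and $S\setminus A$. Hence $\Err_K\ge c_2/2^{K+1}$.

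Together with proposition~\ref{connected}, this completes the proof of theorem~\ref{main}. \qed

\section{Conclusions}
For regular populations without private cycles, one number computed from the sample decides whether recombination is asymptotically described by the Geiringer formula. Inflation is one way of making that number small. Long rollouts with few slow modes per rollout are another, even when no transition is observed twice. Our proof uses regularity uniformly over the arcs, and we do not know whether averaged bounds would suffice. We also leave open the best rate at which $\Err_k$ tends to zero with $\kappa$.

\begin{thebibliography}{99}
\bibitem{AEB} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin}, 28:203--217, 1951.
\bibitem{Ana} N. Anari. Sampling directed Eulerian tours in $\widetilde O(m^{3/2})$ time. arXiv:2605.29566, 2026.
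\bibitem{DF} P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. \emph{Annals of Probability}, 8:115--130, 1980.
\bibitem{Fom} S. Fomin. Loop-erased walks and total positivity. \emph{Transactions of the American Mathematical Society}, 353:3563--3583, 2001.
\bibitem{Gei} H. Geiringer. On the probability theory of linkage in Mendelian heredity. \emph{Annals of Mathematical Statistics}, 15:25--57, 1944.
\bibitem{GO} S. Gr\"unew\"alder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. arXiv:0908.3458, 2009.
\bibitem{HLT} Y. Hu, R. Lyons and P. Tang. A reverse Aldous--Broder algorithm. arXiv:1907.10196, 2019.
\bibitem{KMUW} D. Kandel, Y. Matias, R. Unger and P. Winkler. Shuffling biological sequences. \emph{Discrete Applied Mathematics}, 71:171--185, 1996.
\bibitem{MH} B. Mitavskiy and J. He. A further generalization of the finite-population Geiringer-like theorem for POMDPs to allow recombination over arbitrary set covers. arXiv:1305.2498, 2013.
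\bibitem{MRC} B. Mitavskiy, J. Rowe and C. Cannings. A version of Geiringer-like theorem for decision making in the environments with randomness and incomplete information. arXiv:1110.4657, 2011.
\bibitem{Whi} P. Whittle. Some distribution and moment formulae for the Markov chain. \emph{Journal of the Royal Statistical Society B}, 17:235--242, 1955.
\bibitem{Zam} A. Zaman. A finite form of de Finetti's theorem for stationary Markov exchangeability. \emph{Annals of Probability}, 14:1418--1427, 1986.
\end{thebibliography}
\end{document}
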